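# Separating hyperplanes suffice: optimal methods for monotone equations that use only the direction of the residual

Claude

*Autonomous unpublished manuscript*

## Abstract

The separating hyperplane of a derivative-free projection method depends on the residual $F(z)$ only through its direction $F(z)/\|F(z)\|$. We show that these directions alone suffice to solve monotone equations at the optimal dimension-free rate. If $F$ is monotone and $L$-Lipschitz, with a zero at distance $R$ from the starting point, our first method attains $\|F(x_k)\|\le 128LR/(k+1)$. It needs neither $L$ nor $R$, and after one initial line search it uses two directions per iteration. Our second method, given a bound on $R$, treats monotone variational inequalities on any closed convex set. With $O(N)$ directions it attains a residual of order $N^{-(1+\nu)/2}$ for every Hölder exponent $\nu\in(0,1]$ simultaneously. In high dimension, no deterministic method has a better order, even with the full values of $F$. For Lipschitz pseudomonotone equations, in contrast, we prove that the classical order $N^{-1/2}$ is optimal in high dimension up to a logarithm.

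**Keywords:** Large-scale monotone equations; Hyperplane projection method; Direction oracle; Optimal complexity; Pseudomonotone map

## 1 Introduction

This paper concerns the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. We also treat the variational inequality

$$0\in F(x)+N_X(x), \tag{2}$$

where $N_X$ is the normal cone of a closed convex set $X$. The residual of $x\in X$ is $\operatorname{res}(x)=\operatorname{dist}(0,F(x)+N_X(x))$. For $X=\mathbb R^n$ it equals $\|F(x)\|$.

Solodov and Svaiter [16] solved (1) by projecting onto hyperplanes that separate the iterate from the solutions. Many derivative-free methods follow this scheme, among them the RMIL type methods of Fang [5], which are our starting point. Both the line search test and the projection step of [5] are unchanged when the value of $F$ at the trial point is multiplied by a positive number. This suggests a basic question: how fast can (1) be solved from the hyperplanes alone? Accordingly, a *direction query* at $x$ returns

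$$u(x)=F(x)/\|F(x)\|,$$

or reports that $F(x)=0$.

For Lipschitz maps, the classical projection argument gives a residual of order $N^{-1/2}$ after $N$ direction queries. Faster methods are known when full values are available. Nemirovski [11] and Monteiro and Svaiter [10] proved bounds of order $1/N$ for weighted averages of extragradient points, in weaker error measures. Diakonikolas [4] obtained this order for the residual up to a logarithm. Yoon and Ryu [17] and Lee and Kim [9] removed the logarithm, and Cai *et al.* [3] treated constraints. These methods need the relative lengths of different values of $F$, either as averaging weights or to balance $F$ against an anchoring term. Directions do not determine those lengths.

For convex minimization, gradient directions have been studied in connection with comparison oracles by Zhang and Li [18] and by Scheinberg and Xiong [15]. Recently, Richtárik and Mahran [14] obtained a near-optimal method for smooth convex functions. A general monotone map, however, has no objective function by which points can be compared.

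We prove that the lengths are unnecessary.

- For solvable Lipschitz monotone equations, a parameter-free method attains the order $1/k$ at every iterate (Theorem 3.3). As a consequence, smooth convex-concave saddle problems can be solved by comparisons of function values (Corollary 3.4).
- For solvable Hölder monotone variational inequalities, one method attains the order $N^{-(1+\nu)/2}$ for all exponents $\nu\in(0,1]$, given a bound on the distance to a solution (Theorem 3.8).
- In high dimension, these orders are optimal among deterministic methods with full values (Theorem 4.1).
- The acceleration fails for pseudomonotone maps, even with full values and randomization (Theorem 4.2).

Thus the separation property by itself gives essentially only $N^{-1/2}$, while the hyperplanes of a monotone map give $1/N$. To our knowledge, no order better than $N^{-1/2}$ was previously known for (1) with direction queries.

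Section 2 states the algorithms, and Sect. 3 analyzes them. Section 4 contains the lower bounds, and Sect. 5 concludes. The norm is Euclidean, $P_K$ is the projection onto $K$, and $B(c,r)$ is a closed ball.

## 2 Algorithms

Throughout, a method stops with an exact solution if $F$ vanishes at a queried point. We disregard this case in the analysis.

We first recall the projection argument in a form that uses only directions. Let $F$ be $L$-Lipschitz and monotone, with $F(x^*)=0$. For $t>0$ and $z=x-tu(x)$, consider the test

$$F(z)^Tu(x)\ge\tfrac12\|F(z)\|. \tag{3}$$

If it fails, then $\|F(x)\|-Lt<\frac12(\|F(x)\|+Lt)$, so

$$\|F(x)\|<3Lt. \tag{4}$$

If it holds, the hyperplane through $z$ with normal $u(z)$ is at distance at least $t/2$ from $x$. It separates $x$ from $x^*$, because

$$F(z)^T(z-x^*)\ge0\quad\text{for all }z. \tag{5}$$

Projecting $x$ onto it lowers $\|x-x^*\|^2$ by at least $t^2/4$. If $\|x_0-x^*\|\le R$ and $t=2R/\sqrt N$, at most $N$ projections therefore produce a point with

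$$\|F(x)\|\le6LR/\sqrt N. \tag{6}$$

Our first method uses (3) only to find an initial length scale.

**Algorithm 1**

*Step 0:* Choose $x_0$. Apply (3) at $x=x_0$ with $t=1$. If it holds, double $t$ until it fails. Otherwise halve $t$ until it holds. Let $r_0$ be the larger of the last two values of $t$, and set $k=0$.

*Step 1:* With $h_k=1/(k+2)$, compute

$$z_k=x_k+h_k\big(x_0-x_k-r_ku(x_k)\big),\qquad x_{k+1}=x_k+h_k\big(x_0-x_k-r_ku(z_k)\big). \tag{7}$$

*Step 2:* If $F(x_{k+1})^T(x_0-x_{k+1})>\frac12r_k\|F(x_{k+1})\|$, set $r_{k+1}=4r_k$. Otherwise set $r_{k+1}=r_k$. Increase $k$ by one and go to Step 1.

Both tests depend only on directions. Iteration (7) has the shape of the extra anchored gradient method [17], with normalized values and a different step length. It can also be read as Hammond's generalized fictitious play [7] on $B(x_0,r_k)$, with an extra trial point. The use of the gap function on a strongly convex set comes from that literature [6, 7].

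The second method is built on the extragradient step [8]. Its test has an additive tolerance, as in universal gradient methods [13]. The usual weighted average of the trial points cannot be computed from directions. We instead wait until all the trial points lie in a small ball, which then contains every weighted average.

**Procedure** $\mathrm{Locate}(K,c,\sigma,M,t_0)$

*Step 0:* Set $\tau=\sigma/\sqrt M$.

*Step 1:* Start a new *sweep* with $x=c$, $t=t_0$ and $i=0$.

*Step 2:* Compute $z=P_K(x-tu(x))$. If

$$2t\|u(z)-u(x)\|\le\max\{\|z-x\|,\tau\}, \tag{8}$$

accept the trial and go to Step 3. Otherwise reject it, halve $t$ and repeat Step 2.

*Step 3:* Compute $x^+=P_K(x-tu(z))$. Replace $(x,t,i)$ by $(x^+,2t,i+1)$.

*Step 4:* If $\|x-c\|>\sigma$, replace $c$ by $(c+x)/2$ and go to Step 1. Otherwise, return $c$ if $i=M$, and go to Step 2 if $i<M$.

The procedure is applied on shrinking balls. This resembles recursive regularization [1], but a regularizing term cannot be added to a vector of unknown length. The multiplier of the ball constraint takes its place.

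**Algorithm 2**

*Step 0:* Given $x_0\in X$, $R>0$ and an integer $N\ge1$, set $J=\lceil N^{1/4}\rceil$ and $c_0=x_0$.

*Step 1:* For $j=1,\dots,3J$, set

$$r_j=2^{2-j}R,\qquad \sigma_j=\frac{r_j}{14(j+2)},\qquad M_j=\lceil N/j^4\rceil,\qquad K_j=X\cap B(c_{j-1},r_j),$$

and compute $c_j=\mathrm{Locate}(K_j,c_{j-1},\sigma_j,M_j,2^JR)$.

*Step 2:* Return $\hat x=P_X\big(c_{3J}-2^{-J}R\,u(c_{3J})\big)$.

Both methods store a fixed number of vectors. Algorithm 2 requires projections onto $X$ and onto its intersections with balls.

## 3 Convergence analysis

### 3.1 Lipschitz equations

**Assumption 3.1** The map $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and it has a zero $x^*$ with $\|x_0-x^*\|\le R$.

By translation, take $x_0=0$. Write $F_k=F(x_k)$ and

$$V(x,r)=F(x)^Tx+r\|F(x)\|.$$

**Lemma 3.1** *Under Assumption 3.1, Step 0 of Algorithm 1 terminates after at most $3+|\log_2r_0|$ queries, and $\|F_0\|/(3L)<r_0\le4R$. For all $k\ge0$,*

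$$\|x_k\|\le r_k\le8R,\qquad V(x_k,r_k)\ge\tfrac12r_k\|F_k\|. \tag{9}$$

*Proof* By (5),

$$-F(z)^Tz\le R\|F(z)\|\quad\text{for all }z. \tag{10}$$

Hence (3) can hold at $x=0$ only if $t\le2R$. By (4), it can fail only if $t>\|F_0\|/(3L)$. So Step 0 terminates. The test fails at $r_0$ and holds at $r_0/2$, which gives the bounds on $r_0$. The values tried are consecutive powers of two, which gives the count.

By (7) and induction, $\|x_{k+1}\|\le r_k\le r_{k+1}$. By (10), Step 2 enlarges the radius only if $r_k<2R$, so all radii are at most $8R$.

It remains to check that $-F_k^Tx_k\le\frac12r_k\|F_k\|$. This is clear for $k=0$. If $r_k=r_{k-1}$, it follows from the test in Step 2. Otherwise it follows from $\|x_k\|\le r_k/4$. □

The next lemma is the key to the method. Each step either contracts $V$ or ends at a point whose residual is already small. The method does not need to know which case occurs.

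**Lemma 3.2** *Under Assumption 3.1, with $h=h_k$ and $r=r_k$,*

$$V(x_{k+1},r)\le\max\{(1-h)V(x_k,r),\ 8Lhr^2\}. \tag{11}$$

*Proof* Put $\ell=Lhr$. If $\|F_{k+1}\|<4\ell$, then $V(x_{k+1},r)\le2r\|F_{k+1}\|\le8Lhr^2$. So assume $\|F_{k+1}\|\ge4\ell$. Since $\|x_{k+1}-x_k\|\le2hr$, we also have $\|F_k\|\ge2\ell$.

Let $u=u(x_k)$, $v=u(z_k)$ and $u^+=u(x_{k+1})$, and define

$$D(x)=\|F(x)\|-F(x)^Tv=\tfrac12\|F(x)\|\,\|u(x)-v\|^2. \tag{12}$$

Then $V(x,r)=F(x)^T(x+rv)+rD(x)$. By (7),

$$x_k-x_{k+1}=h(x_k+rv),\qquad x_{k+1}+rv=(1-h)(x_k+rv).$$

The first identity and monotonicity give $(F_{k+1}-F_k)^T(x_k+rv)\le0$. With the second identity, this yields

$$V(x_{k+1},r)\le(1-h)V(x_k,r)+r\big[D(x_{k+1})-(1-h)D(x_k)\big]. \tag{13}$$

We have $F(z_k)^T(u^+-v)\le0$ and $x_{k+1}-z_k=hr(u-v)$. Therefore

$$D(x_{k+1})\le(F_{k+1}-F(z_k))^T(u^+-v)\le\ell\|u-v\|\sqrt{2D(x_{k+1})/\|F_{k+1}\|},$$

where the last step uses (12). Since $h\le1/2$, it follows that

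$$D(x_{k+1})\le\frac{2\ell^2\|u-v\|^2}{\|F_{k+1}\|}\le\frac\ell2\|u-v\|^2\le(1-h)D(x_k). \tag{14}$$

Thus the bracket in (13) is nonpositive. □

**Theorem 3.3** *Under Assumption 3.1, Algorithm 1 satisfies*

$$\|F(x_k)\|\le\frac{128LR}{k+1}\qquad\text{for all }k\ge0.$$

*Proof* Let $W_k=V(x_k,r_k)/r_k^2$. We show by induction that $W_k\le8L/(k+1)$. Lemma 3.1 gives $W_0<3L$. If $r_{k+1}=r_k$, the induction step follows from (11).

Suppose that $r_{k+1}=4r_k$. The test in Step 2 gives $V(x_{k+1},r_{k+1})\le\frac72r_k\|F_{k+1}\|$. Moreover, by (9),

$$\|F_{k+1}\|\le\|F_k\|+2Lh_kr_k\le2r_k(W_k+Lh_k).$$

The induction hypothesis implies $W_k\le16Lh_k$. Hence

$$W_{k+1}\le\tfrac7{16}(W_k+Lh_k)\le\tfrac{119}{16}Lh_k\le\frac{8L}{k+2}.$$

Finally, (9) gives $\|F_k\|\le2r_kW_k\le128LR/(k+1)$. □

*Remark* The proof also works in $\ell_p$ for $1<p\le2$, with values of $F$ measured in the dual norm $\ell_q$. Let $u(x)$ be the $\ell_p$ unit vector with $F(x)^Tu(x)=\|F(x)\|_q$. Since $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex [2], the second equality in (12) becomes $D(x)\ge\frac{p-1}2\|F(x)\|_q\|u(x)-v\|_p^2$. With $\ell=Lhr/(p-1)$, the two middle terms of (14) acquire a factor $p-1$. Theorem 3.3 follows with $L/(p-1)$ in place of $L$.

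We next give an application in which the lengths are really unavailable. A *comparison* reports which of two values of a function $\phi$ is larger. We use the following result of Zhang and Li [18]. Suppose that $\nabla\phi$ is $L$-Lipschitz on $\mathbb R^n$, and that $L$, $\gamma>0$ and $\delta\in(0,\frac12)$ are given. Then $O(n\log(n/\delta))$ comparisons produce a unit vector that is within $\delta$ of $\nabla\phi(x)/\|\nabla\phi(x)\|$, provided that $\|\nabla\phi(x)\|\ge\gamma$.

**Corollary 3.4** *Let $\phi$ be convex-concave on $\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$, with $L$-Lipschitz gradient and a saddle point within distance $R$ of $x_0$. Given $L$, $R$ and $N\ge1$, one can find $x$ with $\|\nabla\phi(x)\|\le36LR/(N+1)$ using $O(nN\log(2nN))$ comparisons.*

*Proof* The map $F=(\nabla_1\phi,-\nabla_2\phi)$ satisfies Assumption 3.1, and its direction is obtained from that of $\nabla\phi$ by changing signs. Run $N$ steps of (7) with the fixed radius $r=2R$. Use unit estimates $\tilde u,\tilde v$ of the two directions, computed with $\gamma=Lr/(N+1)$ and $\delta=1/(3N(N+1))$.

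In the proof of Lemma 3.2, the case $\|F_{k+1}\|<4\ell$ is unchanged. In the other case, $\|F_k\|$ and $\|F(z_k)\|$ are at least $2\ell\ge\gamma$, so both estimates are accurate. Inequality (13) holds with $D(x)=\|F(x)\|-F(x)^T\tilde v$. The argument for (14) now gives

$$D(x_{k+1})\le\tfrac\ell2\|\tilde u-\tilde v\|^2+\delta\|F_{k+1}\|,\qquad(1-h)D(x_k)\ge\tfrac\ell2\|\tilde u-\tilde v\|^2-\delta\|F_k\|.$$

Since $\|F\|\le\frac32Lr$ on $B(0,r)$, (11) holds with $3L\delta r^2$ added to its right side. As $W_0\le L/2$, we obtain $W_N\le8L/(N+1)+3LN\delta=9L/(N+1)$. By (10), $\|F_N\|\le2rW_N$. □

### 3.2 Hölder variational inequalities

**Assumption 3.2** The set $X$ is closed and convex, and $F:X\to\mathbb R^n$ is monotone. For some $L>0$ and $\nu\in(0,1]$,

$$\|F(x)-F(y)\|\le L\|x-y\|^\nu\qquad(x,y\in X).$$

Problem (2) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

We use the standard fact that a variational inequality with a continuous map has a solution on every nonempty compact convex set.

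For a call of Locate, put $H=L\tau^{\nu-1}$. Then

$$\|F(x)-F(y)\|\le H\max\{\|x-y\|,\tau\}. \tag{15}$$

The call is *regular* if $K\subset X$ is compact and convex, $c\in K$, $t_0\ge\tau$, and $\|F\|\le8Ht_0$ on $K$.

**Lemma 3.5** *Under Assumption 3.2, a sweep of a regular call contains at most $2M+\log_2(8t_0/\tau)$ trials. For each accepted trial, the number $\gamma=t/\|F(z)\|$ satisfies $\gamma\ge1/(16H)$, and*

$$2\gamma F(z)^T(z-y)\le\|x-y\|^2-\|x^+-y\|^2+\tau^2/4\qquad(y\in K). \tag{16}$$

*Proof* We claim that before every trial

$$t\ge\tau/8,\qquad\|F(x)\|\le8Ht. \tag{17}$$

This holds at the start of the sweep. Since

$$\|u(z)-u(x)\|\le\min\{2,\ 2\|F(z)-F(x)\|/\|F(x)\|\},$$

(15) shows that a rejection requires both $t>\tau/4$ and $\|F(x)\|<4Ht$. So halving $t$ preserves (17).

At an accepted trial, $z$ and $x^+$ are within distance $t$ of $x$. By (15) and (17), $\|F(z)\|$ and $\|F(x^+)\|$ are at most $16Ht$. This proves the bound on $\gamma$, and it shows that (17) holds after $t$ is doubled. There are at most $M$ doublings, so (17) allows at most $M+\log_2(8t_0/\tau)$ halvings.

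The two projections satisfy

$$2t\,u(z)^T(x^+-y)\le\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2,$$

$$2t\,u(x)^T(z-x^+)\le\|x^+-x\|^2-\|z-x^+\|^2-\|z-x\|^2.$$

Also,

$$2t(u(z)-u(x))^T(z-x^+)\le t^2\|u(z)-u(x)\|^2+\|z-x^+\|^2.$$

Adding these three inequalities and using (8) gives (16). □

**Lemma 3.6** *Under Assumption 3.2, consider a regular call in which $K$ lies within distance $r$ of the initial center. It ends after at most $1+8r^2/\sigma^2$ sweeps. If it returns $c$, there are $q\in K$ and $e\in F(q)+N_K(q)$ with*

$$\|q-c\|\le7\sigma,\qquad\|e\|\le112L\sigma^\nu M^{-(1+\nu)/2}.$$

*Proof* Let $p$ solve the variational inequality for $F$ on $K$. By monotonicity, $F(z)^T(z-p)\ge0$ for $z\in K$. Suppose that a sweep with center $c$ ends at a point $x$ with $\|x-c\|>\sigma$. Summing (16) gives $\|x-p\|^2\le\|c-p\|^2+\sigma^2/4$. Hence

$$\Big\|\frac{c+x}2-p\Big\|^2=\frac{\|c-p\|^2+\|x-p\|^2}2-\frac{\|x-c\|^2}4\le\|c-p\|^2-\frac{\sigma^2}8.$$

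This bounds the number of sweeps.

The last sweep has $M$ accepted trials, and all its iterates lie in $B(c,\sigma)$. For each of these trials, nonexpansiveness of $P_K$, (8) and $\tau\le\sigma$ give

$$\|z-x^+\|\le\tfrac12\max\{\|z-x\|,\tau\}\le\tfrac12\|z-x^+\|+\sigma.$$

Thus $\|z-c\|\le3\sigma$. Denote these trial points and their weights by $z_i$ and $\gamma_i$, and put

$$\Gamma=\sum_i\gamma_i\ge\frac M{16H},\qquad\bar z=\frac1\Gamma\sum_i\gamma_iz_i\in B(c,3\sigma).$$

Let $q$ solve the variational inequality on $K$ for the map $y\mapsto F(y)+(y-c)/\Gamma$. Then $e=(c-q)/\Gamma$ belongs to $F(q)+N_K(q)$, and monotonicity gives $F(z_i)^T(z_i-q)\ge e^T(z_i-q)$. Summing (16) with $y=q$, we obtain

$$2(c-q)^T(\bar z-q)\le\|c-q\|^2+\sigma^2/4.$$

So $d=\|c-q\|$ satisfies $d^2\le6\sigma d+\sigma^2/4$, which implies $d\le7\sigma$. Finally, $\|e\|\le112H\sigma/M$, and $H=L(\sigma/\sqrt M)^{\nu-1}$. □

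The next lemma shows that removing the ball constraint costs little if a point of small residual lies near the center.

**Lemma 3.7** *Let $F$ be monotone on $X$. Let $c,p\in X$ with $\|p-c\|\le\eta r$, where $r>0$ and $0\le\eta<1$. If $K=X\cap B(c,r)$, $q\in K$ and $e\in F(q)+N_K(q)$, then*

$$\operatorname{res}(q)\le\frac{\operatorname{res}(p)+2\|e\|}{\sqrt{1-\eta^2}}.$$

*Proof* Since $X$ meets the interior of the ball, $N_K$ is the sum of the two normal cones. So $e=w+\theta(q-c)/r$, with $w\in F(q)+N_X(q)$ and $\theta\ge0$. If $\theta=0$, we are done. Otherwise we may take $\|q-c\|=r$. Then $q\ne p$, and

$$(q-c)^T(q-p)=\tfrac12\big(r^2+\|q-p\|^2-\|p-c\|^2\big)\ge r\sqrt{1-\eta^2}\,\|q-p\|.$$

Choose $w'\in F(p)+N_X(p)$ of norm $\operatorname{res}(p)$. Monotonicity gives $(w-w')^T(q-p)\ge0$, and hence $\theta\sqrt{1-\eta^2}\le\|e\|+\operatorname{res}(p)$. The claim follows from $\|w\|\le\|e\|+\theta$. □

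**Theorem 3.8** *There is an absolute constant $C$ with the following property. Under Assumption 3.2, Algorithm 2 makes at most $CN$ direction queries, all in $X$, and*

$$\operatorname{res}(\hat x)\le\frac C{\nu^5}\cdot\frac{LR^\nu+2^{-N^{1/4}}\|F(x_0)\|}{N^{(1+\nu)/2}}.$$

*For $X=\mathbb R^n$, the term containing $\|F(x_0)\|$ can be omitted.*

*Proof* The algorithm does not use $L$. We may therefore replace $L$ by $\max\{L,2^{-J}\|F(x_0)\|R^{-\nu}\}$ and prove the bound without that term. For $X=\mathbb R^n$ this replacement changes nothing, since $\|F(x_0)\|\le LR^\nu$.

As $\sum_jr_j\le4R$, every $K_j$ lies in $B(x_0,4R)$. Thus

$$\|F\|\le3\cdot2^JLR^\nu\quad\text{on }K_j. \tag{18}$$

In every call $\tau\le R$, so $H\ge LR^{\nu-1}$, and the call is regular. By Lemmas 3.5 and 3.6, call $j$ has $O(j^2)$ sweeps of $O(N/j^4+J)$ trials each. Each trial needs at most two queries, so the total is $O(N+J^4)=O(N)$.

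Let $q_0=x^*$, and let $q_j,e_j$ be given by Lemma 3.6 for call $j$. We have $R=r_1/2$ and $7\sigma_j=r_{j+1}/(j+2)$. Hence

$$\|q_{j-1}-c_{j-1}\|\le r_j/(j+1)\qquad(j\ge1).$$

Apply Lemma 3.7 to each call, with $\eta=1/(j+1)$. Since $\prod_{j\ge1}(1-(j+1)^{-2})=\frac12$ and $\sigma_j\le2^{-j}R$, we get

$$\operatorname{res}(q_{3J})\le2\sqrt2\sum_j\|e_j\|\le\frac{224\sqrt2\,LR^\nu}{N^{(1+\nu)/2}}\sum_{j\ge1}j^42^{-j\nu}. \tag{19}$$

The last sum is $O(\nu^{-5})$.

It remains to pass from the unknown point $q=q_{3J}$ to $\hat x$. Put $c=c_{3J}$, $\delta=2^{-3J}R$, $t=2^{-J}R$ and $\gamma=t/\|F(c)\|$. Then $\|c-q\|\le\delta$ and $\hat x=P_X(c-\gamma F(c))$. If $w\in F(q)+N_X(q)$ has norm $\operatorname{res}(q)$, then $q=P_X(q-\gamma F(q)+\gamma w)$. Nonexpansiveness gives

$$\|c-\hat x\|\le2\delta+\gamma\big(L\delta^\nu+\operatorname{res}(q)\big).$$

Also, $(c-\hat x)/\gamma-F(c)\in N_X(\hat x)$ and $\|c-\hat x\|\le t$. Together with (18), these facts yield

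$$\operatorname{res}(\hat x)\le\frac{\|c-\hat x\|}\gamma+Lt^\nu\le\operatorname{res}(q)+8\cdot2^{-J\nu}LR^\nu.$$

Since $2^{-J\nu}=O((J\nu)^{-4})=O(\nu^{-4}/N)$, the theorem follows from (19). □

## 4 Lower bounds

In this section a method receives the full vector $F(x)$ at each query. It may know $L$, $R$ and $\nu$, and it may query and return arbitrary points. We take $x_0=0$.

The first bound matches Theorems 3.3 and 3.8. For $\nu=1$ its order is classical [12, 17], as is the rotation argument below.

**Theorem 4.1** *Let $L,R>0$, $\nu\in(0,1]$ and $n\ge2N+2$. For every deterministic method making $N$ queries, there is a map satisfying Assumption 3.2 with $X=\mathbb R^n$ for which the output obeys*

$$\|F(\hat x)\|\ge\tfrac14LR^\nu(N+1)^{-(1+\nu)/2}.$$

*Proof* Put $m=N+1$ and $\Delta=\{w\in\mathbb R^m:w\ge0,\ \sum_jw_j\le1\}$. Define $A$ by $(Aw)_j=\sum_{i\le j}w_i$, so that $w^TAw\ge\frac12\|w\|^2$. For $x\in\mathbb R^m$, let $w=w(x)\in\Delta$ be the unique solution of

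$$b^T(w'-w)\ge0\quad(w'\in\Delta),\qquad b=x-2\cdot\mathbf 1+Aw. \tag{20}$$

Set $G(x)=-w(x)$. Adding (20) for two points gives

$$(G(x)-G(y))^T(x-y)\ge\tfrac12\|G(x)-G(y)\|^2.$$

Thus $G$ is monotone, and $\|G(x)-G(y)\|\le2\min\{\|x-y\|,1\}\le2\|x-y\|^\nu$. It vanishes at $2\cdot\mathbf 1$, whose norm is $R_0=2\sqrt m$.

Suppose that $x_k=\dots=x_m=0$. If $w_j>0$ for some $j>k$, then $b_j>b_k$, and moving mass from $j$ to $k$ contradicts (20). So $G(x)$ is supported on the first $k$ coordinates. Moreover, $b_m<0$ forces $\sum_jw_j=1$, and hence $\|G(x)\|\ge m^{-1/2}$.

Now let

$$F(x)=\tfrac L2(R/R_0)^\nu\,U\,G(R_0U^Tx/R),$$

where $U\in\mathbb R^{n\times m}$ has orthonormal columns. This map satisfies Assumption 3.2. Count the output as query $m$. When query $k$ is made, choose column $k$ orthogonal to the earlier columns and to the first $k$ queries. By the support property, answer $k$ depends only on the first $k$ columns, so the construction is consistent. The last coordinate of $U^T\hat x$ is zero, and the bound follows. □

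A map is *pseudomonotone* if $F(y)^T(x-y)\ge0$ implies $F(x)^T(x-y)\ge0$. This property depends only on directions. It implies (5), so (6) holds for Lipschitz pseudomonotone maps. One might therefore expect a method that sees only directions to work equally well on this larger class. The next theorem rules this out, and shows that (6) is optimal for the class up to a logarithm.

**Theorem 4.2** *Let $L,R>0$ and $n=8(N+1)$. For every randomized method making $N$ queries, there is an $L$-Lipschitz pseudomonotone map on $\mathbb R^n$, with a zero in $B(0,R)$, such that with probability at least $3/4$*

$$\|F(\hat x)\|\ge\frac{LR}{3\sqrt n\,(1+\ln n)}.$$

*Proof* Let $S_0=0$ and $S_j(x)=\sum_{i\le j}e^{-x_i}$. Define

$$p_j=\min\{S_j,1\}-\min\{S_{j-1},1\},\qquad\chi=\min\{1,\max\{0,1+\ln S_n\}\},\qquad G=-\chi\,\frac p{\|p\|}.$$

Here $p\ne0$, because $p_1>0$. The map $G$ vanishes at $(1+\ln n)\mathbf 1$, whose norm is $R_0=\sqrt n(1+\ln n)$.

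*Lipschitz continuity.* The map $p$ is locally Lipschitz. Outside a null set, no $S_j$ equals one. At such a point, let $k$ be the first index with $S_k>1$, or $k=n+1$ if there is none. Then

$$dp_j=-p_j\,dx_j\ \ (j<k),\qquad dp_k=\sum_{j<k}p_j\,dx_j\ \ (\text{if }k\le n),\qquad dp_j=0\ \ (j>k).$$

Hence $\|dp\|\le\sqrt2\|p\|\|dx\|$, and $p/\|p\|$ is $\sqrt2$-Lipschitz. Since $\ln S_n$ is $1$-Lipschitz, $G$ is $3$-Lipschitz.

*Pseudomonotonicity.* Put $w_j(x)=p_j(x)e^{x_j}$ and $s(x)=\min\{S_n(x),1\}$. Each vector $w(x)$ has the form $(1,\dots,1,\theta,0,\dots,0)$ with $0<\theta\le1$, and $w(x)=\mathbf 1$ if $s(x)<1$. Write $x\preceq y$ if $w(x)\le w(y)$ componentwise and $s(x)\ge s(y)$. By these two properties, any two points are comparable.

The convex function $\Phi_x(y)=\sum_jw_j(x)e^{-y_j}$ has value $s(x)$ and gradient $-p(x)$ at $y=x$. If $x\preceq y$, then $\Phi_x(y)\le\Phi_y(y)\le\Phi_x(x)$. By convexity,

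$$x\preceq y\quad\Longrightarrow\quad G(x)^T(x-y)\ge0. \tag{21}$$

Suppose that $G(y)^T(x-y)\ge0>G(x)^T(x-y)$. If $G(y)\ne0$, a small displacement of $x$ along $G(y)$ makes both inequalities strict. Then (21) excludes both $x\preceq y$ and $y\preceq x$, which is impossible. If $G(y)=0$, then $s(y)\le1/e<s(x)$ and $w(y)=\mathbf 1$. So $x\preceq y$, again contradicting (21). Thus $G$ is pseudomonotone.

*Information.* If $x_k\le0$, then $S_k(x)\ge1$. In that case $G(x)$ is a unit vector supported on the first $k$ coordinates, and it is determined by $x_1,\dots,x_{k-1}$. Let $E$ be a diagonal matrix of independent uniform signs $\varepsilon_j$, and put

$$F(x)=\frac{LR}{3R_0}\,E\,G(R_0Ex/R).$$

This map is $L$-Lipschitz and pseudomonotone, and it has a zero of norm $R$.

At a query $x$, disclose the remaining signs in order until a newly disclosed one satisfies $\varepsilon_kx_k\le0$, or until none is left. The disclosed signs determine the answer. Each new sign ends the disclosure with conditional probability at least $1/2$, so a query discloses at most two signs in expectation.

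Count the output as one more query. By Markov's inequality, the probability that all signs are disclosed is at most $2(N+1)/n=1/4$. Otherwise $\varepsilon_k\hat x_k\le0$ for some $k$, and $\|F(\hat x)\|=LR/(3R_0)$. Averaging over $E$ gives one fixed map with the stated property. □

## 5 Conclusion

For solvable Lipschitz or Hölder monotone equations, direction queries give the same dimension-free deterministic order of convergence as full evaluations. In the Lipschitz case no problem constant is needed. Given a bound on the distance to a solution, the same orders hold for variational inequalities. For Lipschitz pseudomonotone equations, the classical projection argument is already optimal up to a logarithm. Since our algorithms use only directions, they generate the same points when $F(x)$ is multiplied by an arbitrary positive function of $x$.

The results are worst-case bounds. We have not optimized the constants or tested the methods numerically. We do not know the complexity when several blocks of $F$ are normalized separately, as happens when each player of a game reports only a preferred direction.
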